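\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Population Boundaries for Approximate Cost Sharing\\ with Hidden Time Flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers whose time windows overlap can share the fixed cost of a service, but they may report narrower windows in order to pay less. Pourpouneh and Rajabighamchi showed that a core-selecting rule can deter all such coalitional concealment exactly when there are at most three customers, or at most five when all deadlines are verified. We ask how far a budget-balanced rule must depart from the core to deter concealment in a larger population.

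Suppose that a group may be charged up to $\alpha\geq1$ times its stand-alone cost. When windows are real intervals that can be narrowed at both ends, concealment by coalitions of $n$ customers can be deterred if and only if $n\leq2\lfloor2\alpha\rfloor-1$. The best factor is thus about $n/4$, and for even $n$ equal division of the total cost attains it. When all deadlines, or all earliest dates, are verified, the best factor is $\Theta(\log\log n)$. Verification therefore moves the population boundary from linear to doubly exponential in $\alpha$.

We also find the smallest coalitional gain that an exactly core-selecting rule must allow. With $n_0=3$ without verification and $n_0=5$ with it, this gain is $\lfloor(n-n_0)/2\rfloor$ activation costs for $n\geq n_0$, except that it is $1/2$ for $n=n_0+1$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A carrier pays a fixed cost for each departure, and shipments with overlapping time windows can leave together. The carrier would like to divide its cost so that no group of shippers prefers to arrange its own transport. It would also like shippers to disclose their full windows. A shipper can always claim to be less flexible than she is, and a group of shippers may find that such claims shift cost onto others.

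\citet{PR} introduced this problem and showed that the two aims conflict. They call a rule coalitionally contraction-proof (CCP) if customers who narrow their windows never lower their total payment. Its strong form (SCCP) also covers coalitions that include truthful customers. Their main theorem is that a core-selecting rule with either property exists exactly for $n\leq3$ customers on the two-sided domain, where both endpoints can be moved. On the one-sided domains, where the same endpoint of every window is verified, the boundary is $n\leq5$. They also consider rules that overcharge groups by at most $\varepsilon$ activation costs and allow coalitional gains of at most $\delta$, and prove the necessary conditions
\begin{equation}\label{eq:known}
4\varepsilon+2\delta\geq\lfloor n/4\rfloor\quad\text{(two-sided)},
\qquad
5\varepsilon+2\delta\geq\lfloor n/6\rfloor\quad\text{(one-sided)}.
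\end{equation}
These results do not tell a carrier with many customers what can be achieved. They leave open, for example, whether some CCP rule charges every group at most twice its stand-alone cost for all $n$.

Our first result answers this question on the two-sided domain. Call a budget-balanced rule $\alpha$-stable if no group pays more than $\alpha$ times its stand-alone cost. An $\alpha$-stable CCP rule exists if and only if $n\leq2\lfloor2\alpha\rfloor-1$. The three-customer boundary is the case $\alpha=1$. For even $n$, the best factor is attained by the rule that ignores who overlaps with whom and divides the total cost equally. For even $n$ we also find the best additive error under exact CCP: it is $(n-2)/4$, whereas \eqref{eq:known} gives a lower bound of about $n/16$.

Our second result shows that verification is worth much more than the step from three customers to five suggests. On a one-sided domain we construct an SCCP rule with factor $4\lceil\log_2\log_2n\rceil+3$, and we prove that every CCP rule needs a factor of order $\log\log n$.

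Our third result keeps the core exact and relaxes incentives instead. For $\varepsilon=0$, the bounds in \eqref{eq:known} are about $n/8$ and $n/12$. We determine the least $\delta$ for every $n$ on both domains, and it is $n/2-O(1)$ on each. The impossibility results allow negative payments and assume neither anonymity nor continuity. The rules we construct use nonnegative payments.

Section~\ref{sec:literature} reviews earlier work, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:two} and~\ref{sec:one} treat the two-sided and one-sided domains. Section~\ref{sec:robustness} considers small contractions and approximate incentives, and Section~\ref{sec:conclusion} concludes.

\section{Related Literature}\label{sec:literature}

The closest work is \citet{PR}, from which we take the model and the incentive requirements. Our rule for odd populations in Section~\ref{sec:two} extends the idea of their three-customer rule, which charges the outermost customers. Section~\ref{sec:robustness} builds on their extremal-endpoint rule, their comparison of greedy selections at the first difference, and their five-customer example.

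At a fixed profile the cost game is a minimum-coloring game; see \citet{DIN} for its core and \citet{HMN} for population-monotonic allocations. For general cooperative games, core selection conflicts with coalitional monotonicity \citep{Young,HC}. Multiplicative relaxations of the core go back to \citet{FK}, and \citet{KY} use them to obtain allocations that depend on the data in a Lipschitz manner. The restriction to narrower reports is an instance of partial verification in the sense of \citet{GL}.

Three of our techniques have antecedents elsewhere. The use of Ramsey's theorem to reduce an arbitrary procedure to one that sees only the order of its inputs follows \citet{MSM}. Hiding a customer at a random position in a cheaply served group follows the lower bounds of \citet{IMM} for cross-monotonic cost sharing. Here an additional argument is needed, because SCCP yields such monotonicity only while total cost stays fixed. Finally, dyadic blocks are a standard tool for selecting disjoint intervals \citep[e.g.,][]{CP}, and subdividing the levels of a binary tree to obtain a double logarithm is the idea behind the data structure of \citet{vEB}.

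\section{Model and Notation}\label{sec:model}

A profile $I$ gives each customer $i\in N=\{1,\ldots,n\}$ a nonempty compact interval $I_i=[\ell_i,r_i]\subseteq\R$. We normalize the cost of activating a date to $1$. The cost of a group $S$ is then the least number $\tau_I(S)$ of dates that meet all its intervals. This is also the largest number of members of $S$ with pairwise disjoint intervals. We abbreviate $\tau_I=\tau_I(N)$.

A \emph{rule} assigns payments $x(I)\in\R^N$ to each profile. We write $x_S=\sum_{i\in S}x_i$ and always require budget balance, $x_N(I)=\tau_I$. For $\alpha\geq1$ and $\varepsilon\geq0$, a rule is
\begin{itemize}
\item \emph{$\alpha$-stable} if $x_S(I)\leq\alpha\tau_I(S)$ for all $I$ and $S$;
\item \emph{$\varepsilon$-core} if $x_S(I)\leq\tau_I(S)+\varepsilon$ for all $I$ and $S$.
\end{itemize}
The cases $\alpha=1$ and $\varepsilon=0$ both define \emph{core selection}. Since $S$ splits into $\tau_I(S)$ groups that each share a date, $\alpha$-stability need only be checked for groups sharing a date.

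A \emph{contraction} $I\to J$ is a pair of profiles with $J_i\subseteq I_i$ for all $i$. Its contracting customers form the set $D=D(I,J)=\{i:J_i\neq I_i\}$. Note that $\tau_J(S)\geq\tau_I(S)$ for all $S$. The \emph{two-sided domain} admits every contraction. The \emph{left-only domain} admits those that preserve all right endpoints, and the \emph{right-only domain} is its mirror image.

A rule is \emph{$\delta$-SCCP} if $x_C(J)\geq x_C(I)-\delta$ for every admissible contraction and every coalition $C\supseteq D$. It is \emph{$\delta$-CCP} if this holds for $C=D$. We omit $\delta$ when it is zero.

\begin{example}\label{ex:equal}
The \emph{equal-split rule} $x_i(I)=\tau_I/n$ is SCCP, because no contraction lowers any payment. Suppose that four of eight customers share a date, and that each of the other four overlaps with nobody. The total cost is $5$, so the first four pay $5/2$ for a service they could obtain for $1$. Theorem~\ref{thm:two-boundary} will show that no CCP rule for eight customers guarantees a factor below $5/2$ on the two-sided domain.
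\end{example}

By budget balance, the SCCP inequalities for a given contraction are equivalent to
\begin{equation}\label{eq:outsiders}
\sum_{i\notin D}\bigl(x_i(J)-x_i(I)\bigr)^+\leq\tau_J-\tau_I,
\end{equation}
where $z^+=\max\{z,0\}$. In particular, if total cost stays the same, no customer with an unchanged report pays more. The next lemma makes \eqref{eq:outsiders} available when only CCP is assumed.

\begin{lemma}[From CCP to SCCP]\label{lem:strong}
Fix the two-sided or left-only domain and a finite set $\mathcal P$ of profiles with integer endpoints. If an $\alpha$-stable CCP rule exists, then there is an $\alpha$-stable rule on $\mathcal P$ that satisfies \eqref{eq:outsiders} for all admissible contractions within $\mathcal P$. The same holds for $\varepsilon$-core rules.
\end{lemma}

\begin{proof}
Let $x$ be the given rule. Its payments are bounded above by the singleton constraints, and hence bounded below by budget balance. For an integer $K$ and $k\in\{1,\ldots,K+1\}^N$, obtain $I^k$ from $I\in\mathcal P$ by lowering each $\ell_i$ by $k_i/(K+2)$. This changes no pairwise intersection, and therefore no coalition's cost. Let $x^K(I)$ be the average of $x(I^k)$ over $k\in\{1,\ldots,K\}^N$. It satisfies budget balance and the required coalition constraints at $I$.

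Let $I\to J$ be admissible and let $C\supseteq D(I,J)$. Then $I^{k+\one_C}\to J^k$ is admissible, and its contracting set is exactly $C$. Hence $x_C(J^k)\geq x_C(I^{k+\one_C})$. Shifting the box $\{1,\ldots,K\}^N$ by $\one_C$ replaces at most a fraction $n/K$ of its points. Averaging therefore gives $x_C^K(J)\geq x_C^K(I)-O(1/K)$. Any limit point of $x^K$ as $K\to\infty$ is the desired rule.
\end{proof}

\section{Two-Sided Domain}\label{sec:two}

Throughout this section $n\geq2$ and $h=\lfloor n/2\rfloor$. We construct rules with factor $(h+1)/2$, show that no smaller factor is possible, and read off the population boundary.

\subsection{Possibility}

For even $n$ we use the equal-split rule. For odd $n=2h+1$ we use the following \emph{rank rule}. Let $a_i$ be the rank of $r_i$ from the smallest, and let $b_i$ be the rank of $\ell_i$ from the largest. Ties favor the smaller index. At a profile with total cost $k$, customer $i$ pays $u_k(a_i)+u_k(b_i)$, where $u_k$ is given by the table.
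\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\toprule
Rank & $1$ & $2,\ldots,h$ & $h+1$ & $h+2,\ldots,2h$ & $n$\\
\midrule
$k=1$ & $\frac12$ & $0$ & $0$ & $0$ & $0$\\
$2\leq k\leq h+1$ & $1$ & $\frac{k-2}{2h-2}$ & $0$ & $0$ & $0$\\
$h+2\leq k\leq n$ & $1$ & $\frac12$ & $\frac12$ & $\frac{k-h-2}{2h-2}$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
For $h=1$ the two columns with ranges are absent. The entries of $u_k$ sum to $k/2$. They are nonincreasing in the rank and nondecreasing in $k$.

\begin{theorem}[Two-sided possibility]\label{thm:two-upper}
On the two-sided domain there is an $\frac{h+1}{2}$-stable SCCP rule. Moreover, the equal-split rule is $\varepsilon$-core for $\varepsilon=\lfloor(n-1)^2/4\rfloor/n$.
\end{theorem}

\begin{proof}
Let $\tau_I=k$ and $\tau_I(S)=s\geq1$. Then $|S|\leq n-k+s$, so under equal splitting
\[
x_S(I)-s\leq\frac{(k-s)(n-k)}{n}\leq\frac{\lfloor(n-1)^2/4\rfloor}{n}.
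\]
For even $n$ the last expression is $(h-1)/2$, which gives the factor $(h+1)/2$.

Now let $n=2h+1$ and consider the rank rule. A contraction cannot lower either rank of a customer whose report is unchanged. If total cost goes from $k$ to $k'$, her payment therefore rises by at most $(u_{k'}-u_k)(a_i)+(u_{k'}-u_k)(b_i)$, evaluated at her original ranks. These bounds are nonnegative and sum over $N$ to $k'-k$. This proves \eqref{eq:outsiders}.

For stability, it suffices to consider the set $S$ of all customers containing a given date, since payments are nonnegative. Let $p$ customers lie wholly before this date and $q$ wholly after it. Members of $S$ have $a_i>p$ and $b_i>q$, and $p+q+|S|=n$. Consequently,
\[
x_S(I)\leq\sum_{j=p+1}^{p+|S|}v(j),\qquad\text{where }v(j)=u_k(j)+u_k(n+1-j).
\]
As $|S|\leq n-k+1$, it remains to bound the sum of $v$ over $n-k+1$ consecutive positions. If $k=1$ or $h=1$, this sum is $1$. Otherwise there are two cases.

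If $2\leq k\leq h+1$, then $v$ equals $1$ at positions $1$ and $n$, zero at position $h+1$, and $(k-2)/(2h-2)\leq1$ elsewhere. The consecutive positions include $h+1$ and at most one of $1$ and $n$. Their sum is at most $1+(2h-k)(k-2)/(2h-2)$.

If $k\geq h+2$, then $v$ equals $1$ at positions $1$, $h+1$ and $n$, and $(k-3)/(2h-2)\leq1$ elsewhere. The consecutive positions include at most one of these three. Their sum is at most $1+(n-k)(k-3)/(2h-2)$.

In each case the two factors in the numerator add up to $2h-2$. The sum is therefore at most $1+(h-1)/2$.
\end{proof}

\subsection{Impossibility}

An overlap between two customers can be removed by either of them. If a rule cannot tell who removed it, and total cost stays the same, then \eqref{eq:outsiders} allows nobody's payment to rise. Payments must then remain fixed. Ramsey's theorem supplies dates on which the rule is almost unable to tell.

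A \emph{pattern} is a linear order of the symbols $\ell_1,r_1,\ldots,\ell_n,r_n$ in which each $\ell_i$ precedes $r_i$. It determines the cost of every coalition. Two patterns are \emph{neighbors} if they have the same total cost and differ by exchanging two adjacent symbols $\ell_j$ and $r_i$ with $i\neq j$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose an $\alpha$-stable CCP rule exists on the two-sided domain. Then each pattern $\sigma$ can be given a budget-balanced, $\alpha$-stable allocation $X(\sigma)$ so that neighbors receive the same allocation. The same holds for $\varepsilon$-core rules.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Apply Lemma~\ref{lem:strong} to all profiles with endpoints in $\{1,\ldots,T\}$. Each $2n$-element subset of these dates realizes each pattern in exactly one way. Color the subset by the list of payments at all these realizations, rounded down to multiples of $\eta$. The number of colors is bounded independently of $T$.

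The finite Ramsey theorem states that, for given $r$, $m$ and number of colors, every coloring of the $r$-subsets of a sufficiently large set has an $m$-element set whose $r$-subsets all have one color. For large $T$ we thus obtain a set $Z$ of $2n+1$ dates on which the rounded payments depend only on the pattern. Denote them by $X^\eta(\sigma)$.

Let $\sigma$ and $\sigma'$ be neighbors, with $\ell_j$ immediately before $r_i$ in $\sigma$. Reserve three consecutive dates $a<b<c$ of $Z$ for these two symbols, and place the other symbols in order on the remaining dates. Changing $(\ell_j,r_i)$ from $(a,b)$ to $(c,b)$ is a contraction by $j$ alone. Changing it from $(b,c)$ to $(b,a)$ is a contraction by $i$ alone. Both lead from $\sigma$ to $\sigma'$, and every customer keeps her report in at least one of them. By \eqref{eq:outsiders}, $X^\eta(\sigma')\leq X^\eta(\sigma)$ in every coordinate.

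Let $X$ be a limit point of $X^\eta$ as $\eta\to0$. It satisfies budget balance and the coalition constraints. Also $X(\sigma')\leq X(\sigma)$, and these two vectors have the same sum, so they are equal.
\end{proof}

\begin{theorem}[Two-sided impossibility]\label{thm:two-lower}
On the two-sided domain, every $\alpha$-stable CCP rule has $\alpha\geq(h+1)/2$, and every $\varepsilon$-core CCP rule has $\varepsilon\geq(h-1)/2$.
\end{theorem}

\begin{proof}
Take $X$ from Lemma~\ref{lem:rigid}. Partition $N$ into $h+1$ nonempty groups of consecutive indices. Associate with the partition the pattern that lists the left endpoints of the first group, then its right endpoints, then the left endpoints of the second group, and so on, always in index order. Its total cost is $h+1$.

Let $A$ be a group with at least two members, let $b$ be its last member, and let $A'$ be the next group. We transfer $b$ to $A'$ in two stages. First move $r_b$ to the right past the left endpoints of $A'$, one at a time. Then move $\ell_b$ to the right past the right endpoints of $A\setminus\{b\}$, one at a time. The result is the pattern of the new partition. Throughout, the customers other than $b$ form $h+1$ separated groups, each sharing a date. Customer $b$ shares a date with $A\setminus\{b\}$ in the first stage and with $A'$ in the second. Total cost thus stays at $h+1$, and $X$ does not change.

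Such transfers lead from group sizes $(n-h,1,\ldots,1)$ to $(1,\ldots,1,n-h)$. The first $n-h$ customers share a date in the former pattern, and the other $h$ customers share a date in the latter. One allocation of total $h+1$ satisfies both constraints. Hence $h+1\leq2\alpha$, or $h+1\leq2(1+\varepsilon)$, respectively.
\end{proof}

The two theorems match, and the case $n=1$ is trivial. We obtain the boundary for every factor.

\begin{theorem}[Exact population boundary]\label{thm:two-boundary}
Let $\alpha\geq1$. On the two-sided domain, an $\alpha$-stable CCP rule exists if and only if
\[
n\leq2\lfloor2\alpha\rfloor-1.
\]
For even $n$, an $\varepsilon$-core CCP rule exists if and only if $n\leq4\varepsilon+2$. Both statements also hold with SCCP in place of CCP.
\end{theorem}

\section{One-Sided Domain with Endpoint Verification}\label{sec:one}

We work on the left-only domain; reversing time gives the right-only results. We first construct a rule with factor $O(\log\log n)$ and then show that this order is necessary.

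\subsection{Possibility}\label{sec:one-upper}

Let $n\geq2$, $q=\lceil\log_2\log_2n\rceil$ and $L=2^q$. The distinct right endpoints form a calendar that no admissible contraction changes. Number its dates in order from $0$, and extend it to $\{0,\ldots,2^L-1\}$. Replace each interval by the run of original calendar dates it contains. Two intersecting intervals both contain the smaller of their right endpoints, so costs are unaffected. In this subsection, intervals are such runs.

\paragraph{The block rule.}
A \emph{block of level $b$}, for $0\leq b\leq L$, is a set $\{j2^b,\ldots,(j+1)2^b-1\}$ in the calendar. Any two blocks are nested or disjoint. A block is \emph{active} if it contains some customer's entire interval. The \emph{representative} of an active block is the customer with the largest left endpoint among those whose intervals it contains, with ties going to the smaller index.

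Fix $d\in\{1,2,4,\ldots,L\}$. A \emph{$d$-block} is a block whose level is a multiple of $d$. If its level $b$ is positive, its \emph{children} are its subblocks of level $b-d$. An active $d$-block of positive level \emph{points to} the child containing its representative's left endpoint. Every child to the right of that one is inactive. An active $d$-block is \emph{charged} if it has level zero or points to an inactive child.

Let $S_d^+$ be the set of representatives of charged $d$-blocks. Define $S_d^-$ in the same way with time reversed. The \emph{block rule} divides the cost in proportion to the weights
\[
y=(2q+3)\one_{S_1^+}+\sum_{d\in\{2,4,\ldots,L\}}\bigl(\one_{S_d^+}+\one_{S_d^-}\bigr);
\qquad\text{that is,}\quad x_i(I)=\tau_I\,\frac{y_i(I)}{y_N(I)}.
\]

\begin{lemma}[Monotone selection]\label{lem:selection}
Let $S$ be one of the selections $S_d^+$ and $S_d^-$.
\begin{enumerate}
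\item Representatives of distinct charged $d$-blocks have disjoint intervals.
\item If only customer $i$ contracts, at either or both ends, then $S(J)\subseteq S(I)\cup\{i\}$ and $|S(J)|\geq|S(I)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry take $S=S_d^+$. The first statement is clear for disjoint blocks. If $w'\subsetneq w$ are charged, then $w'$ lies in an active child of $w$. This child is strictly to the left of the one to which $w$ points, so it is disjoint from the interval of the representative of $w$.

For the second statement, note that active blocks stay active. Suppose $j\neq i$ represents a charged block $w$ at $J$. Every interval inside $w$ at $I$ is inside $w$ at $J$, with a left endpoint at least as large. Hence $j$ also represents $w$ at $I$. If $w$ has positive level, it points to the same child, which is also inactive at $I$. Thus $j\in S(I)$.

By the first statement, $|S|$ is the number of charged $d$-blocks. Suppose $w$ is charged at $I$ but not at $J$. Its pointer can only move right, so at $J$ it points to an active child that was inactive at $I$. The newly active $d$-blocks all contain $J_i$ and are therefore nested. As $w$ was already active, it is the parent of the largest of them. So there is at most one such $w$. If there is one, the smallest newly active $d$-block has no active child and is newly charged. Hence $|S|$ does not fall.
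\end{proof}

\begin{lemma}[Total weight]\label{lem:weight}
At every profile, $y_N(I)\geq\tau_I$.
\end{lemma}

\begin{proof}
Call an inclusion-minimal active block a \emph{leaf}, and let $\lambda$ be the number of leaves. Leaves are disjoint charged $1$-blocks, so $\lambda\leq|S_1^+|$. Fix $\tau_I$ pairwise disjoint reported intervals. At most three of them meet a given leaf: at most two cross its boundary, and those inside it all contain its middle dates or its only date.

Consider one of the fixed intervals $[\ell,r]$ that meets no leaf. The smallest block containing it is active and so contains a leaf. Suppose it contains a leaf to the left of $\ell$; the other case is symmetric. It then contains the nearest leaf $z$ on the left, and we assign $[\ell,r]$ to $z$.

For a date $t$ to the right of $z$, let $g(t)\in\{1,\ldots,L\}$ be the level of the smallest block containing $z$ and $t$. The function $g$ is nondecreasing. We have $g(\ell)<g(r)$, since otherwise $[\ell,r]$ would lie in the right half of a block whose left half contains $z$. Take the shortest range $(b-d,b]$ that contains $g(\ell)$ and $g(r)$, where $d$ is a power of two dividing $b$. Then $2\leq d\leq b\leq L$ and
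\[
g(\ell)\leq b-d/2<g(r).
\]
The ranges $[g(\ell),g(r))$ of different intervals assigned to $z$ are disjoint. These intervals therefore receive different pairs $(b,d)$. Let $w$ be the level-$b$ block containing $z$. It is a $d$-block and contains $[\ell,r]$.

Suppose $z$ is the rightmost leaf in $w$. The representative of $w$ has a left endpoint $t\geq\ell$. If the child containing $t$ were active, it would contain $z$ or a leaf to the left of $z$, and hence would contain $z$. This contradicts $g(t)>b-d$. So $w$ is charged. The pair $(w,d)$ determines $z$ and $(b,d)$, and thus the interval. Over all leaves, this case accounts for at most $\sum_{d\geq2}|S_d^+|$ intervals.

Otherwise $w$ contains the next leaf to the right of $z$. Its last date $t'$ exceeds $r$, so $b-d<g(t')\leq b$. For given $z$ and $d$, this determines $b$. This case accounts for at most $q$ intervals per leaf.

Adding the symmetric case, we get $\tau_I\leq(3+2q)\lambda+\sum_{d\geq2}(|S_d^+|+|S_d^-|)\leq y_N(I)$.
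\end{proof}

\begin{theorem}[One-sided possibility]\label{thm:one-upper}
For $n\geq2$, the block rule is $(4\lceil\log_2\log_2n\rceil+3)$-stable and SCCP on the left-only domain.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:weight} gives $x\leq y$. By Lemma~\ref{lem:selection}, each selection contains at most $\tau_I(S)$ members of a group $S$. Hence $x_S(I)\leq(4q+3)\tau_I(S)$.

Suppose only $i$ contracts. By Lemma~\ref{lem:selection}, $y_N$ does not fall and $y_j$ does not rise for $j\neq i$. Thus $x_j(J)-x_j(I)\leq(\tau_J-\tau_I)\,y_j(I)/y_N(I)$, which gives \eqref{eq:outsiders}. A general contraction can be carried out one customer at a time, and no step lowers the payment of a coalition containing all contracting customers.
\end{proof}

\subsection{Impossibility}

The proof has three ingredients. We use profiles whose cost rises only at every second contraction. We construct a random sequence of contractions during which a hidden group of customers keeps its reports. Finally, we place many such sequences side by side and let distant customers cause every increase in cost. By \eqref{eq:outsiders}, the hidden group then bears very little of these increases.

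\paragraph{Chains.}
A \emph{chain of length $h$} consists of integer \emph{marks} $b_0<\cdots<b_h$ and a finite family of subintervals of $[b_0,b_h]$ with integer endpoints, such that:
\begin{enumerate}
\item every member contains two consecutive marks;
\item there are members $C_1,\ldots,C_h$ such that the marks in $C_i$ are exactly $b_{i-1}$ and $b_i$, and $C_i\cap C_{i+2}=\varnothing$ for all $i\leq h-2$.
\end{enumerate}
The marks $b_1,b_3,\ldots$ meet all members, and $C_1,C_3,\ldots$ are pairwise disjoint. A chain of length $h$ therefore needs exactly $\lceil h/2\rceil$ dates. If one chain ends where another begins, their union is a chain and the lengths add. The \emph{simple chain} with given marks has the members $[b_{i-1},b_i]$. A chain $G'$ \emph{refines} $G$ if every member of $G$ contains a member of $G'$.

A chain within $[0,n]$ that has $[0,1]$ as a member defines a profile, in which customer $t\in N$ reports
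\begin{equation}\label{eq:profile}
I_t=\bigl[\max\{\ell:[\ell,r]\text{ is a member with }r\leq t\},\ t\bigr].
\end{equation}
Every report contains a member, and every member $[\ell,r]$ contains the report $I_r$. So $\tau_I=\lceil h/2\rceil$. Refining the chain produces a left-only contraction.

\paragraph{A random sequence of chains.}
Fix an integer $\alpha\geq1$ and put
\[
s=32\alpha,\quad \Lambda=24\alpha,\quad M=16\Lambda^3,\quad
B=s+3,\quad A=\Lambda2^s,\quad H=B^{3A},\quad W=4H.
\]
For $(p,a)$ in the box $\mathcal B=\{1,\ldots,2H\}\times\{0,\ldots,2A-1\}$, define
\[
K_i=[k_i,k_i']=\bigl[p+(i+1)B^a,\ p+iB^a+B^{a+2^i}\bigr],\qquad i=0,\ldots,s+1.
\]
Both endpoint sequences are strictly increasing, and $0<k_0$ and $k'_{s+1}\leq3H<W$. Put $c=k_{s+1}$. As $k_0'=c+B^a$, every $K_i$ contains $c$ and $c+1$. Thus
\[
Q(p,a)=\bigl\{[0,c],\,K_0,\ldots,K_{s+1},\,[c+1,W]\bigr\}
\]
is a chain of length $3$ with marks $0,c,c+1,W$.

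Now draw, independently and uniformly,
\[
j\in\{1,\ldots,s\},\quad z\in\{H+1,\ldots,2H\},\quad
e\in\{0,\ldots,A-1\},\quad u\in\{2,\ldots,\Lambda-3\}.
\]
Put $v_i=z+B^{e+i2^j}$ for $1\leq i\leq\Lambda-1$. These dates increase and lie strictly between $0$ and $W$. Set $a=e+u2^j$ and $p=z-jB^a$. Then $(p,a)\in\mathcal B$, and substitution gives
\begin{equation}\label{eq:align}
k_{j-1}=z<v_{u-1},\qquad K_j=[v_u,v_{u+1}],\qquad v_{u+2}<k'_{j+1}.
\end{equation}
Define chains $G_3,\ldots,G_\Lambda$ on $[0,W]$, with $G_h$ of length $h$, as follows.
\begin{itemize}
\item $G_3=Q(p,a)$.
\item $G_4$ adds the members $[0,k_j]$ and $[k_j',W]$ to $G_3$. Its marks are $0,k_j,c,k_j',W$. Each $K_i$ contains $[k_j,c]$ or $[c,k_j']$, and we can take $[0,k_j]$, $K_{j-1}$, $K_{j+1}$, $[k_j',W]$ as $C_1,\ldots,C_4$.
\item $G_5$ is the simple chain with marks $0,v_{u-1},v_u,v_{u+1},v_{u+2},W$.
\item Each later $G_h$ is the simple chain obtained by adding the smallest unused $v_i$ as a mark.
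\end{itemize}
Each chain refines its predecessor. For $G_5$ this follows from \eqref{eq:align}, since $K_i$ contains $[v_{u-1},v_u]$ when $i<j$ and $[v_{u+1},v_{u+2}]$ when $i>j$. The last chain $G_\Lambda$ has marks $0,v_1,\ldots,v_{\Lambda-1},W$ and does not depend on $u$. The hidden group is
\[
U_u=\{t\in\mathbb Z:v_{u+1}\leq t<v_{u+2}\}.
\]
In each of $G_3,\ldots,G_\Lambda$, formula \eqref{eq:profile} gives $t\in U_u$ the same report $[v_u,t]$.

\begin{theorem}[One-sided impossibility]\label{thm:one-lower}
Let $\alpha\geq1$ be an integer and let $n\geq2^{2^{41\alpha}}$. Then no $\alpha$-stable CCP rule exists on the left-only domain.
\end{theorem}

\begin{proof}
We have $\log_2(2MW)\leq433\alpha^22^{32\alpha}\leq2^{41\alpha}$, so $n\geq MW+\Lambda+2$.

Let $\mathbf G=(G^1,\ldots,G^M)$ be a list of chains of the kinds just constructed, and let $1\leq\rho\leq\Lambda+1$. Place end to end the interval $[0,1]$, translates of $G^1,\ldots,G^M$, and $\rho$ unit intervals, which we call the \emph{tail}. By \eqref{eq:profile}, this chain defines a profile $I(\mathbf G,\rho)$. Suppose an $\alpha$-stable CCP rule exists. Lemma~\ref{lem:strong} gives an $\alpha$-stable rule satisfying \eqref{eq:outsiders} on these profiles.

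\emph{Segment $m$} consists of the customers $t$ with $1+(m-1)W<t\leq1+mW$. We identify them with $1,\ldots,W$ by translation. If some member of $G^m$ ends by date $t$, the report of $t$ is given by \eqref{eq:profile} applied to $G^m$ alone. Otherwise her report contains the mark $0$. In particular, a segment can always be served on $\Lambda$ dates. The customers outside all segments can be served on $\rho+1$ dates.

Let $\mu$ be the distribution of $G_h$ when $h$ is drawn independently of $(j,z,e,u)$, taking each value $3,\ldots,\Lambda-1$ with probability $\Lambda^{-2}$ and the value $\Lambda$ otherwise. Draw $G^1,\ldots,G^M$ from $\mu$, a uniform index $m$, and a sequence $G_3,\ldots,G_\Lambda$ with its hidden group $U_u$, all independently. Let $\pi\in\{0,1\}$ be the parity of the total length of the chains $G^{m'}$ with $m'\neq m$. Let $\mathbf G_h$ be $\mathbf G$ with $G^m$ replaced by $G_h$. The chain defining $I(\mathbf G_h,h+\pi)$ then has odd length. With $U_u$ placed in segment $m$, put
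\[
\Phi_h=\E\sum_{t\in U_u}x_t\bigl(I(\mathbf G_h,h+\pi)\bigr)^+ .
\]

\emph{Step 1: $\Phi_3\leq1/8$.}
Condition on $m$ and the other segments. The profile then depends only on $(p,a)$. For $(p,a)\in\mathcal B$ and $1\leq i\leq s$, let $f_i(p,a)$ be the sum of the positive payments of the customers $t$ in segment $m$ with $k_i'\leq t<k_{i+1}'$. These $s$ groups are disjoint, and all their reports $[k_i,t]$ contain $c$. Stability, applied to their members with positive payments, gives $\sum_if_i(p,a)\leq\alpha$. By \eqref{eq:align}, $U_u$ lies in group $j$. Given $j$ and $u$, the map $(z,e)\mapsto(p,a)$ is injective, so each point of $\mathcal B$ has probability at most $1/(HA)$. The conditional expectation is therefore at most
\[
\frac1s\sum_{j=1}^s\frac1{HA}\sum_{(p,a)\in\mathcal B}f_j(p,a)\leq\frac{4\alpha}{s}=\frac18.
\]

\emph{Step 2: $\Phi_{h+1}\leq\Phi_h+2\Lambda^2/M$ for $3\leq h<\Lambda$.}
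First replace $G_h$ by $G_{h+1}$. The total length rises by one from an odd value, so the cost is unchanged. The reports in $U_u$ are unchanged too. By \eqref{eq:outsiders}, no payment in $U_u$ rises.

Next lengthen the tail by one. This is a contraction that changes no report in any segment and raises cost by at most $1$. Let $\Delta_m(\mathbf G,\rho)$ be the sum of the positive payment changes in segment $m$ from $I(\mathbf G,\rho)$ to $I(\mathbf G,\rho+1)$. By \eqref{eq:outsiders}, these quantities sum over the segments to at most $1$. Hence $\E\Delta_m(\mathbf G,\rho)\leq1/M$ for each fixed $\rho\leq\Lambda$. The distribution of $G_{h+1}$ is pointwise at most $\Lambda^2\mu$, so
\[
\E\Delta_m(\mathbf G_{h+1},h+\pi)
\leq\Lambda^2\,\E\bigl[\Delta_m(\mathbf G,h)+\Delta_m(\mathbf G,h+1)\bigr]
\leq\frac{2\Lambda^2}{M}.
\]

\emph{Step 3: $\Phi_\Lambda>1/4$.}
Consider $I(\mathbf G,\rho)$, where $\rho\in\{\Lambda,\Lambda+1\}$ makes the total length odd. Each $G^{m'}$ has length $\Lambda$ with probability at least $1-1/\Lambda$, so the expected cost is at least $M(\Lambda-1)/2$. The customers outside the segments pay at most $\alpha(\Lambda+2)\leq\alpha M$. Segment $m$ thus pays at least $(\Lambda-1)/2-\alpha$ in expectation.

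A segment pays at most $\alpha\Lambda$, so the event that $G^m$ has length below $\Lambda$ contributes at most $\alpha$ to this expectation. Conditional on the opposite event, $G^m$ is distributed as $G_\Lambda$, and $\rho=\Lambda+\pi$. The customers of segment $m$ outside $U_2,\ldots,U_{\Lambda-3}$ are then served by the three dates $0$, $v_1$ and $v_{\Lambda-1}$. Since $u$ is uniform and independent of $G_\Lambda$, the conditional expected payment of the segment is at most $3\alpha+(\Lambda-4)\Phi_\Lambda$. Therefore
\[
(\Lambda-4)\Phi_\Lambda\geq\frac{\Lambda-1}{2}-5\alpha>6\alpha=\frac\Lambda4 .
\]

Steps 1 and 2 give $\Phi_\Lambda\leq1/8+2\Lambda^3/M=1/4$, which contradicts Step 3.
\end{proof}

Theorems~\ref{thm:one-upper} and~\ref{thm:one-lower} determine the best factor up to a constant.

\begin{theorem}[Doubly exponential population boundary]\label{thm:one-boundary}
On either one-sided domain, let $\alpha^*(n)$ be the infimum of the factors $\alpha$ for which an $\alpha$-stable CCP rule exists. For $n\geq2$,
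\[
\Bigl\lfloor\tfrac1{41}\log_2\log_2n\Bigr\rfloor\leq\alpha^*(n)\leq4\lceil\log_2\log_2n\rceil+3 .
\]
Hence the largest population that admits such a rule is $2^{2^{\Theta(\alpha)}}$ as $\alpha\to\infty$. The same holds for SCCP.
\end{theorem}

\section{Robustness}\label{sec:robustness}

\subsection{Small contractions}

Theorems~\ref{thm:two-lower} and~\ref{thm:one-lower} remain true if CCP is required only when each customer conceals at most a fixed positive fraction of her interval. Their proofs invoke CCP only in Lemma~\ref{lem:strong}, where all intervals have positive length. Moving the endpoints linearly divides such a contraction into finitely many sufficiently small ones with the same contracting set. The CCP inequalities for these steps add up to the required one.

\subsection{Approximate incentives with an exact core}

We now require core selection and minimize the gain from concealment. Let $n_0=3$ on the two-sided domain and $n_0=5$ on the one-sided domains. By \citet{PR}, the gain can be zero when $n\leq n_0$.

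\begin{theorem}[Least coalitional gain]\label{thm:delta}
Let $n\geq n_0$. A core-selecting $\delta$-CCP rule exists if and only if
\[
\delta\geq\delta^*(n):=
\begin{cases}
1/2,&n=n_0+1,\\
\lfloor(n-n_0)/2\rfloor,&\text{otherwise.}
\end{cases}
\]
The same holds for $\delta$-SCCP.
\end{theorem}

\begin{proof}
By symmetry, we treat the two-sided and left-only domains.

\emph{Necessity.}
For $n=n_0+1$, the bound is \eqref{eq:known} with $\varepsilon=0$, due to \citet{PR}. For larger $n$, consider profiles whose intersection graph is a disjoint union of paths, each with an odd number of vertices. A core allocation charges each customer $i$ at least $\tau_I-\tau_I(N\setminus\{i\})$. This is $1$ at the odd positions of each path and $0$ at the even positions. These amounts exhaust the cost, so they are the payments.

Let $n\geq n_0+2$ be odd and let $I_i=[i-1-\eta,i]$ for a small $\eta>0$. This profile is a single path. Customer $n$ raises her left endpoint by $2\eta$, and customers $3,5,\ldots,n-2$ raise theirs by $\eta/2$. On the two-sided domain, customer $1$ also lowers her right endpoint by $2\eta$. On the left-only domain, customer $2$ instead raises her left endpoint by $2\eta$. The new components are $\{1\}$, the path $2,\ldots,n-1$, and $\{n\}$. The contracting customers now pay $2$. They previously paid $(n+1)/2$ on the two-sided domain and $(n-1)/2$ on the left-only domain, so they gain $(n-n_0)/2$. For even $n\geq n_0+3$, add an isolated customer to the construction for $n-1$.

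\emph{The rule.}
An \emph{optimal set} is a set of $\tau_I$ customers with pairwise disjoint intervals. Its indicator vector is in the core. The greedy procedure picks the customer with the smallest right endpoint, and then repeatedly picks the one with the smallest right endpoint among those starting after the previous pick ends. It produces an optimal set. Call its first two picks the \emph{first} and \emph{second} customers, and call the customer with the largest left endpoint the \emph{last}. All ties go to the smaller index. Let $E(I)$ be the greedy set, with its final pick replaced by the last customer if $\tau_I\geq2$. This optimal set is the extremal-endpoint selection of \citet{PR}.

The \emph{anchors} of $I$ are the first customer, the last if $\tau_I\geq2$, and, on the left-only domain, the second if $\tau_I\geq3$. They are distinct members of $E(I)$. Their number is $\min\{\tau_I,a\}$, where $a=(n_0+1)/2$. Anchors have the following property.
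\begin{quote}
(A) If $I\to J$ is admissible and $I$ has an anchor of some type, then the anchor of that type at $J$ either contracts or is also the anchor of that type at $I$.
\end{quote}
For the first and last customers, this holds because right endpoints only fall and left endpoints only rise. For the second, it holds because right endpoints are fixed and the set of customers starting after the first one ends can only grow.

Call a profile \emph{paired} if $n>n_0$ and $N$ is the union of two optimal sets whose intersection consists of exactly two customers, the first and the last. Then $n$ is even and the cost is $n/2+1$. Fix a minimum set of service dates. The $i$th member from the left of any optimal set contains the $i$th date and no other. The dates therefore partition $N$ into \emph{classes}: the first customer, $(n-2)/2$ pairs, and the last customer.

Substituting the first, second or last customer in the corresponding position of an optimal set of size at least three leaves it optimal. This has two consequences. First, if $I$ is paired and $\tau_J=\tau_I$, then $J$ is paired, by the same two sets. Second, the second customer of a paired profile lies in the second class. Her \emph{partner} in that class overlaps her and ends no earlier, so the partner's interval contains her right endpoint.

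At a profile that is not paired, the rule charges $1$ to each member of $E(I)$. At a paired profile it averages the indicator vectors of the two optimal sets. On the left-only domain, the second customer is first substituted into both. The rule is core-selecting, and every set it uses contains all anchors. To bound the gain, fix an admissible $I\to J$ and $C\supseteq D$.

\emph{Case 1: $J$ is paired and $\tau_J=\tau_I$.}
Then $x(I)$ is in the core at $J$, so each class of $J$ pays exactly $1$ at both profiles. The coalition gains nothing in a singleton class, and at most $1/2$ in a pair that splits its cost equally at $J$. On the left-only domain it gains nothing in the second class. Indeed, the anchor in that class pays $1$ at $J$, and if she is outside $C$, then by (A) she also pays $1$ at $I$. The total gain is at most $(n-n_0+1)/4\leq\delta^*(n)$.

\emph{Case 2: all other contractions.}
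Let $P$ be a set used at $I$ and $P'$ a set used at $J$. Put
\[
s=|P\cap P'|,\quad t=|(P'\setminus P)\cap D|,\quad
o=|N\setminus(P\cup P')|,\quad \Delta=\tau_J-\tau_I,\quad g=\tau_I-s-t .
\]
Then $|P\cap C|-|P'\cap C|\leq g$, and counting customers gives $n=2g+2t+s+\Delta+o$. Since $g$ is an integer, it suffices to show that $g\leq(n-n_0)/2$ and then average over $P$ and $P'$. Suppose not. Then $g>0$ and
\begin{equation}\label{eq:count}
2t+s+\Delta+o\leq2a-2 .
\end{equation}
By (A), $s+t\geq\min\{\tau_I,a\}$. As $g>0$, it follows that $\tau_I>a$, that $s+t\geq a$, and that all anchors of $J$ lie in $P\cup D$.

On the two-sided domain, \eqref{eq:count} forces $s=2$ and $t=\Delta=o=0$. Then $P\cap P'$ consists of the first and last customers of $J$, and both sets are optimal at $J$. This is Case 1, a contradiction.

On the left-only domain, first suppose that neither profile is paired. Compare the first $\tau_I-1$ greedy picks at $I$ and at $J$. If they agree, these picks and the last customer of $J$ give $s+t\geq\tau_I$, contrary to $g>0$. Otherwise let $i$ be the pick at $J$ at the first difference. She is neither the first nor the last customer of $J$. The pick at $I$ is still available at $J$, so $i$ was unavailable at $I$. Thus $I_i$ contains the right endpoint of the preceding pick, and $J_i$ does not. Hence $i\in(P'\setminus P)\cap D$. Now \eqref{eq:count} forces $t=1$, $s=2$ and $\Delta=o=0$. Again $P\cap P'$ consists of the first and last customers of $J$, which is Case 1.

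Finally, suppose that $I$ or $J$ is paired. Since we are not in Case 1, $\Delta\geq1$. Then \eqref{eq:count} forces $t=o=0$, so the second customer $i$ of $J$ lies in $P\cap P'$. If $J$ is paired, her partner overlaps her at both profiles and lies in neither set, contrary to $o=0$. Suppose instead that $I$ is paired. As a member of $P$ other than the first customer, $i$ was available for the second pick at $I$, so she is also the second customer of $I$. Her partner at $I$ is outside $P$. Since $o=t=0$, this partner lies in $P'$ and does not contract. The partner's interval then still contains $r_i$ at $J$, contrary to the disjointness of $P'$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}

\subsection{Fixed calendars}

The block rule uses verification only to obtain a calendar that reports cannot alter. Lemmas~\ref{lem:selection} and~\ref{lem:weight} allow contractions at both ends. If all endpoints must belong to a fixed calendar of $T\geq2$ dates, the same proof gives a $(4\lceil\log_2\log_2T\rceil+3)$-stable SCCP rule for two-sided contractions and any number of customers. The linear factor in Section~\ref{sec:two} thus depends on customers being able to state their windows with very high precision.

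\subsection{Conclusion}

The boundaries of three and five customers are close together, but the two domains separate once groups may be overcharged by a factor $\alpha$. The two-sided boundary is exactly $2\lfloor2\alpha\rfloor-1$, while the one-sided boundary is doubly exponential in $\alpha$. If the core is kept exact, verification lowers the unavoidable coalitional gain by at most one activation cost.

Some questions remain open. We have not determined the leading constant in Theorem~\ref{thm:one-boundary}, the best additive core error on the one-sided domains, or the trade-off when $\varepsilon$ and $\delta$ are both positive. For odd $n$, Theorems~\ref{thm:two-upper} and~\ref{thm:two-lower} place the best additive error on the two-sided domain between $(n-3)/4$ and $(n-1)^2/(4n)$.

\end{document}
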